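# Linear plus chaos for polynomial random matrices with arbitrary correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennington–Worah matrices have the limiting singular value distribution of a linear model plus an independent Gaussian noise. We show that a form of this phenomenon requires no invariance, decay of correlations or asymptotic freeness. Consider an $N\times N$ matrix whose entries are polynomials of bounded degree in i.i.d. variables with all moments, and have average second moment $O(1/N)$. Along subsequences, and up to an arbitrarily small error in normalized rank and trace norm, it is a fixed noncommutative polynomial in sums of independent matrices and in *pure chaoses*. The latter can be replaced by Gaussian matrices independent of the former.

For regular entry-wise functions of a Gaussian matrix with unit variances, the usual additive form of the phenomenon holds once the largest row and column covariance norms have product $o(N)$. This threshold is sharp. As an application, three randomized Hadamard blocks produce a noise with independent rows for all normalized data of bounded norm, while two blocks do not. The results concern empirical spectral distributions, not outliers.

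Primary 60B20, 15B52, 46L54. Keywords: Large Random Matrices, Gaussian Equivalence, Matrix Chaos.

**Notations.** Objects depend on an integer $N\to\infty$ unless they are called fixed. Constants $C$, degrees and cardinalities of finite families of matrices are fixed. Matrices are $N\times N$ by default, rectangular ones being padded with zeros. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $\|\cdot\|$ for the operator norm, $\circ$ for the entry-wise product, and $h[A]$ for entry-wise evaluation. For a random matrix $M$ of any size with singular values $s_i$, and $p\ge1$, we set
$$\|M\|_p^p=\frac1N\mathbb E\sum_i s_i^p,\qquad \|M\|_0=\frac1N\mathbb E\sum_i\min(s_i,1),\qquad \lambda(M)=\frac1N\mathbb E\sum_i\frac{s_i^4}{1+s_i^2}.$$
The $g_k$ are the Hermite polynomials, orthonormal for the standard Gaussian law.

## 1. Introduction

This article is about the spectrum of random matrices that depend nonlinearly on their sources of randomness. The basic example comes from Pennington and Worah [PW17].

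**Definition 1.1.** The Pennington–Worah matrix of two real matrices $W,X$ and a function $h=\sum_k c_kg_k$ is $Y(h)=N^{-1/2}h[WX/\sqrt N]$.

Suppose that $W$ and $X$ are independent with i.i.d. standardized entries. Under tail and regularity assumptions, $Y(h)$ has the same limiting singular value distribution as
$$c_1\frac{WX}{N}+\Big(\sum_{k\ge2}c_k^2\Big)^{1/2}\frac{\Gamma}{\sqrt N},$$
where $\Gamma$ is an independent standard Gaussian matrix [BP21, Péc19]. Dabo and Male [DM24] call this the *linear plus chaos* phenomenon. They extend it to variance profiles, for odd polynomials and in the sense of traffics, and find one noise for each Hermite degree. They raise three questions, which we take up at the level of empirical spectral distributions.

1. **How much structure can the model have?** If the sum is allowed to become a noncommutative polynomial, then an approximate form of the phenomenon holds, along subsequences, for every normalized polynomial matrix of bounded degree (Theorem 3.1). For entry-wise functions, the additive form holds under a sharp condition on single rows and single columns (Theorem 3.3).
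2. **What is the noise?** It is a Gaussian family whose components of different degrees are independent. Its entries may be strongly correlated, and it need not be asymptotically circular.
3. **Why does it appear?** Matrix multiplication is the only obstruction. A homogeneous matrix of degree at least two that is asymptotically orthogonal to products of matrices of lower degree behaves as a Gaussian matrix independent of them (Theorem 3.2 and Lemma 5.2).

## 2. Hypotheses and definition of spectral equivalence

### 2.1 Matrix models and decomposition

#### 2.1.1 Polynomial matrices

**Hypothesis 2.1.** The real variables $\xi_u$ are finitely many for each $N$, centered and orthonormal, with $\mathbb E\xi_u^4\le C$. They are partitioned into independent groups, called *sites*, of at most $m$ variables each, with $m$ fixed.

A set $I$ of indices is *admissible* if it meets each site at most once. The products $\xi_I=\prod_{u\in I}\xi_u$ over admissible sets are orthonormal. Sums over sets always run over admissible sets.

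**Definition 2.2.** A *homogeneous matrix of degree $k$* is a matrix
$$Z=\sum_{|I|=k}\xi_IA_I,\qquad \|Z\|_2=O(1),$$
with deterministic coefficients $A_I$. A *polynomial matrix* is a finite sum of homogeneous matrices. It is *linear* if its degree is at most one. We set
$$Z^{\rm Gau}=\sum_{|I|=k}\gamma_IA_I,$$
where the $\gamma_I$ are i.i.d. standard Gaussian variables, independent of $\xi$ and common to all matrices.

A linear matrix is a sum of independent matrices.

Suppose that the $x_d$ are i.i.d. with a fixed law having all moments. Put in site $d$ the orthonormal polynomials of $x_d$ of degrees $1,\dots,k$, or as many of them as exist. Then Definition 2.2 covers every matrix $Y$ with $\|Y\|_2=O(1)$ whose entries are polynomials of degree at most $k$ in the $x_d$.

#### 2.1.2 Pure chaoses

By convention, $A_{J\sqcup K}=0$ unless $J$ and $K$ are disjoint with admissible union, and likewise for three sets.

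**Definition 2.3.** The *flattenings* of $Z$ are the block matrices
$$M_a(Z)=\big[A_{J\sqcup K}\big]_{|J|=a,\ |K|=k-a},\qquad 0\le a\le k.$$
We call $Z$ a *pure chaos* if $k\ge2$ and $\lambda(M_a(Z))\to0$ for all $0<a<k$.

#### 2.1.3 Entry-wise functions

**Hypothesis 2.4.** The variables $x_d$ are independent, centered, of variance one, and each of their moments is uniformly bounded. Each is a site. For $\alpha=(i,j)\in[N]^2$ we have
$$S_\alpha=\sum_d v_\alpha(d)x_d,\qquad Y_\alpha=N^{-1/2}h_\alpha(S_\alpha),$$
where:

1. the $v_\alpha$ are deterministic real unit vectors with $N^{-2}\sum_\alpha\max_d|v_\alpha(d)|\to0$;
2. the real functions $h_\alpha$ are locally Lipschitz, with $|h_\alpha(t)|+|h_\alpha'(t)|\le C(1+|t|)^C$.

Every centered Gaussian matrix $S$ with unit variances has such a representation: write each underlying variable as a normalized sum of $N$ independent copies. Bounded means and variance profiles are absorbed in the $h_\alpha$.

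Write $h_\alpha=\sum_kc_k(\alpha)g_k$ and $\rho_{\alpha,\beta}=\mathbb ES_\alpha S_\beta$. Let the $\Gamma_k$ be centered Gaussian matrices with covariances $\rho_{\alpha,\beta}^k$, independent of each other and of $x$. We set
$$Y_k=N^{-1/2}c_k\circ g_k[S],\qquad G_k=N^{-1/2}c_k\circ\Gamma_k.$$
The correlations inside rows and inside columns are recorded by the positive $N^2\times N^2$ matrices
$$\mathcal R_a(ij,i'j')=\mathbb 1_{i=i'}\,\rho_{ij,i'j'}^a,\qquad \mathcal C_b(ij,i'j')=\mathbb 1_{j=j'}\,\rho_{ij,i'j'}^b.$$
Thus $\|\mathcal R_1\|$ is the largest norm of the covariance matrix of a row of $S$, and $\|\mathcal C_1\|$ is its analogue for columns. Finally, let
$$F_{a,b}=N^{-1/2}\,\mathcal R_a^{1/2}\,\mathrm{diag}(c_{a+b})\,\mathcal C_b^{1/2},\qquad a,b\ge1.$$

### 2.2 Spectral equivalent

**Definition 2.5.** Two finite families of random matrices are *equivalent*, written $\mathbf Y\sim\mathbf Y'$, if
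$$\mathbb E\,\mathrm{tr}f\big(P(\mathbf Y,\mathbf B)\big)-\mathbb E\,\mathrm{tr}f\big(P(\mathbf Y',\mathbf B)\big)\longrightarrow0$$
for every fixed bounded continuous $f$, every fixed self-adjoint noncommutative $*$-polynomial $P$, and every finite deterministic family $\mathbf B$ bounded in $\|\cdot\|_2$.

A matrix is *uniformly square integrable* if its singular values satisfy
$$\lim_{T\to\infty}\limsup_N\frac1N\mathbb E\sum_{s_i>T}s_i^2=0.$$

## 3. Presentation of the results

### 3.1 Statements

**Theorem 3.1 (decomposition).** Under Hypothesis 2.1, let $Y^{(1)},\dots,Y^{(q)}$ be polynomial matrices. Every subsequence has a further subsequence along which the following holds. For each $\varepsilon>0$, there are a finite family $\mathbf L$ of linear matrices, a finite family $\mathbf Z$ of pure chaoses, and fixed noncommutative polynomials $P_1,\dots,P_q$ such that
$$\limsup_N\big\|Y^{(s)}-P_s(\mathbf L,\mathbf Z)\big\|_0\le\varepsilon\quad(s\le q),\qquad (\mathbf L,\mathbf Z)\sim(\mathbf L,\mathbf Z^{\rm Gau}).$$

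The approximation takes place on the original probability space. It uses boundedly many matrices of size $N$, however large the number of variables.

By diagonal extraction, the theorem extends to matrices that polynomial matrices approximate arbitrarily well in $\limsup_N\|\cdot\|_2$, with $m$ allowed to depend on $\varepsilon$. This includes every $Y$ of Hypothesis 2.4, by Section 6.1. Truncating Hermite expansions, it also includes every function $Y$ of a standard Gaussian vector with $\|Y\|_2^2+\sum_d\|\partial_dY\|_2^2=O(1)$.

**Theorem 3.2 (the noise).** Assume Hypothesis 2.1.

1. Let $\mathbf X$ be a finite family of polynomial matrices of degree at most $\ell$, and $\mathbf Z$ a finite family of pure chaoses of degrees greater than $\ell$. Then $(\mathbf X,\mathbf Z)\sim(\mathbf X,\mathbf Z^{\rm Gau})$.
2. Conversely, let $Z$ be homogeneous of degree $k\ge2$ and uniformly square integrable. If $(\mathbf X,Z)\sim(\mathbf X,Z^{\rm Gau})$ for every finite polynomial family $\mathbf X$ of degree less than $k$, then $Z$ is a pure chaos.

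**Theorem 3.3 (rows and columns).** Assume Hypothesis 2.4 and fix $\ell\ge1$.

1. Suppose that $\lambda(F_{a,b})\to0$ whenever $a+b>\ell$. Then, for every finite polynomial family $\mathbf X$ of degree at most $\ell$,
$$(\mathbf X,Y)\sim\Big(\mathbf X,\ \sum_{k\le\ell}Y_k+\sum_{k>\ell}G_k\Big).$$
This holds jointly, with the same $\Gamma_k$, for finitely many arrays $(h_\alpha)$ satisfying the assumption.
2. The assumption holds if $\|\mathcal R_a\|\,\|\mathcal C_b\|=o(N)$ for all $a,b\ge1$ with $a+b=\ell+1$. In particular,
$$\|\mathcal R_1\|\,\|\mathcal C_1\|=o(N)\quad\Longrightarrow\quad Y\sim\frac{c_0+c_1\circ S}{\sqrt N}+\sum_{k\ge2}G_k.\tag{3.1}$$
3. Conversely, let $k\ge2$ and let $Y_k$ be uniformly square integrable. If $(\mathbf X,Y_k)\sim(\mathbf X,G_k)$ for every finite polynomial family $\mathbf X$ of degree less than $k$, then $\lambda(F_{a,k-a})\to0$ for $0<a<k$.

Nothing is assumed about the correlation of two entries that share neither a row nor a column.

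When $N$ is a power of two, identify $[N]$ with a vector space over $\mathbb F_2$. Let $\mathsf H=\mathsf H_N$ be the Hadamard matrix $\mathsf H_{id}=N^{-1/2}(-1)^{i\cdot d}$.

**Example 3.4 (the threshold is sharp).** Let $N=pq$ with $p,q$ arbitrary powers of two. Let $x$ be a standard Gaussian vector and
$$S=\sqrt N\,(I_p\otimes\mathsf H_q)\,\mathrm{diag}(x)\,(\mathsf H_p\otimes I_q),$$
a matrix of the Monarch type [Dao22]. Then $S_{(i_1,i_2),(j_1,j_2)}=\pm x_{i_1,j_2}$, so $\|\mathcal R_1\|=p$ and $\|\mathcal C_1\|=q$.

For $h=g_3$, the singular values of $Y$ are the $|g_3(x_d)|$. Since $\rho^3=\rho$, those of $G_3$ are distributed as the $|x_d|$. Hence the conclusion of (3.1) can fail when $\|\mathcal R_1\|\|\mathcal C_1\|=N$, for every such factorization of $N$.

**Example 3.5 (one convolutional filter).** Let $X$ be real and deterministic, with unit columns and $\|X\|=O(1)$. Let $S_{ij}=\sum_dx_dX_{i+d,j}$, with $x$ standard Gaussian and indices modulo $N$. Then
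$$\|\mathcal R_1\|=\|X\|^2,\qquad \|\mathcal C_1\|=N\max_{b,j}|\widehat X_{bj}|^2,$$
where $\widehat X$ is the unitary Fourier transform of the columns. So (3.1) applies as soon as no data vector puts a fixed fraction of its energy on one frequency.

**Corollary 3.6 (fast transforms).** Let $X$ be real and deterministic, with unit columns and $\|X\|=O(1)$. Let $h=\sum c_kg_k$ be a fixed function as in Hypothesis 2.4. Let $W=\mathsf HD_3\mathsf HD_2\mathsf HD_1$, where the $D_s$ are diagonal with independent uniform signs. Then
$$\frac{h[\sqrt N\,WX]}{\sqrt N}\ \sim\ c_1WX+\frac{\Gamma\,\Sigma^{1/2}}{\sqrt N},\qquad \Sigma=\sum_{k\ge2}c_k^2\,(X^tX)^{\circ k},$$
where $\Gamma$ is an independent standard Gaussian matrix. This is false for $W=\mathsf HD_2\mathsf HD_1$, $X=I$ and $h=g_3$.

### 3.2 Heuristic and comments

Suppose that $U$ and $V$ depend on disjoint sets of sites. A submatrix of a flattening of $UV$ then contains all its coefficients and has rank at most $N$. Conversely, a flattening has only $O(N/\varepsilon^2)$ singular values above $\varepsilon$. Their singular vectors can therefore be packed into boundedly many $N\times N$ matrices of lower degree. Theorem 3.1 removes all such products, and Theorem 3.2 identifies what is left.

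In a trace, the entry $(i,j)$ communicates with the factors on its left through $i$, and with those on its right through $j$. This is why only rows and columns enter Theorem 3.3.

We obtain no rate of convergence. Our equivalence also ignores perturbations of rank $o(N)$, so it does not address the outliers of [BP22] or the traffic deformation of [DM24].

### 3.3 Earlier work

Louart, Liao and Couillet [LLC18] treat random features with independent rows and general data. Fan, Ma, Paquette and Wang [FMPW26] prove local laws for nonlinear models with independent columns. Speicher and Wendel [SW24] treat entry-wise functions of orthogonally invariant matrices. Gaussian comparison for functions of an i.i.d. field is proved in [BMP15] for stationary fields. Banna, Dabo and Merlevède [BDM26] prove it in Hausdorff distance under exponentially decaying dependence. Several of these conclusions are finer than ours, but they rely on independence, invariance or weak dependence. Theorem 3.3 can be read as a matrix counterpart of the Breuer–Major theorem [BM83].

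The scalar antecedents of Theorem 3.2 are the theorems of de Jong [dJ90] and Nualart and Peccati [NP05]. The idea of expressing a scalar polynomial through a few nearly Gaussian ones appears in the work of Kane [Kan17], De and Servedio [DS14], and Herry, Malicet and Poly [HMP24]; see also Jones [Jon26]. Theorem 3.1 is a noncommutative version in growing dimension.

Flattenings and the iteration of Khintchine inequalities come from Haagerup and Pisier [HP93]. Bandeira, Lucca, Nizić-Nikolac and van Handel [BLNvH24] develop them into norm bounds for matrix chaoses. Lemma 4.2 follows that iteration.

The weights of Corollary 3.6 are used for random features in [Yu16]. Sun and Xu [SX26] separate three blocks from two in the different problem of dimension reduction.

## 4. Estimates on flattenings and resolvents

### 4.1 The functional $\lambda$

**Lemma 4.1.**

1. The functional $\lambda$ is convex, additive over direct sums, and does not increase under multiplication by contractions. Moreover $\lambda(M)\le\min(\|M\|_2^2,\|M\|_4^4)$, and $\lambda(tM)\le t^4\lambda(M)$ for $t\ge1$. In particular $\lambda(M+M')\le8\lambda(M)+8\lambda(M')$.
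2. If $M$ is a row or a column of blocks $M_t$, then $\sum_t\lambda(M_t)\le\lambda(M)$.
3. If $\lambda(M)\to0$, then $\|MU\|_2\to0$ uniformly over random $U$ with $\|U\|\le C$ almost surely and $\|U\|_2\le C$.

*Proof.* The function $s^4/(1+s^2)$ is even and convex. Applying it to the Hermitian dilation of $M$ gives the convexity of $\lambda$, and the rest of (1) is immediate.

The function $\psi(t)=t^2/(1+t)$ is convex on $\mathbb R_+$. So $\mathrm{Tr}\,\psi$ does not increase when $M^*M$ or $MM^*$ is replaced by its block diagonal, which proves (2).

For (3), write $M=M'+M''$, separating the singular values above and below $1$. Then $\|M'\|_2^2+\|M''\|_4^4\le2\lambda(M)$, and $\|MU\|_2\le C\|M'\|_2+\|M''\|_4\|U\|_4$ with $\|U\|_4\le C$. ∎

**Lemma 4.2.** For $F=\sum_{|I|=k}\xi_IB_I$ with coefficients of any size, $\lambda(F)\le C\sum_{a=0}^k\lambda(M_a(F))$.

*Proof.* First let $F=\sum_e\xi_eB_e$ with independent $\xi_e$. Expanding the fourth moment and using $|\mathrm{Tr}(B_eB_f^*)^2|\le\|B_eB_f^*\|_{\rm HS}^2$ gives
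$$\|F\|_4^4\le C\Big\|\sum B_eB_e^*\Big\|_2^2+C\Big\|\sum B_e^*B_e\Big\|_2^2.\tag{4.1}$$
Let $\Pi$ and $\Pi'$ be the spectral projections on $[0,1]$ of these two sums. Then
$$\|(1-\Pi)F\|_2^2\le2\lambda(M_0),\qquad \|\Pi F(1-\Pi')\|_2^2\le2\lambda(M_1).$$
By (4.1), $\|\Pi F\Pi'\|_4^4\le C\lambda(M_0)+C\lambda(M_1)$. Lemma 4.1(1) concludes in this case.

In general, let each site draw independently one of $m$ slots, thereby selecting at most one of its variables, and one of $k$ colours. Let $F'$ retain the monomials whose variables are all selected and have distinct colours. The average of $F'$ over the draws is $k!(mk)^{-k}F$, so by convexity it suffices to bound $\lambda(F')$. Apply the first case conditionally, to one colour after another. This produces $2^k$ deterministic matrices, each a submatrix of a flattening of $F$. ∎

**Lemma 4.3.** Let $Z$ be a Hermitian pure chaos of degree $k$. Assume $|\xi_u|\le C$ and $\|\sum_IA_I^2\|\le C$. Set $Z_u=\sum_{I\ni u}\xi_IA_I$ and $\Theta=\sum_uZ_u^2$.

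1. If $o+a+b=k$ and $a,b<k$, then $\lambda(\mathcal M_{o,a,b})\to0$, where
$$\mathcal M_{o,a,b}=\bigoplus_{|O|=o}\big[A_{O\sqcup J\sqcup K}\big]_{|J|=a,\,|K|=b}.$$
2. $\lambda(\bigoplus_uZ_u)\to0$.
3. $\limsup_N\mathbb E\,\mathrm{tr}[\Theta\,\mathbb 1_{\Theta>T}]\le C/T$ for $T\ge1$.

*Proof.* (1) If $a\ge1$, place the summands side by side. The resulting matrix $M$ satisfies $MM^*=\binom{o+b}{o}M_aM_a^*$, and Lemma 4.1(2) applies. The case $b\ge1$ is symmetric. The case $a=b=0$ follows by applying Lemma 4.1(2) to the summands of $\mathcal M_{1,k-1,0}$.

(2) We have $Z_u=\xi_u\partial_uZ$. The flattenings of $\partial_uZ$ are the summands of the matrices $\mathcal M_{1,a,k-1-a}$. Apply Lemma 4.2 and sum over $u$.

(3) Let $F$ be the column of the blocks $\partial_uZ$. It has degree $k-1$, and
$$M_a(F)^*M_a(F)=(a+1)M_{a+1}(Z)^*M_{a+1}(Z).$$
For $a+1<k$ we use purity, and for $a+1=k$ we use $M_k(Z)^*M_k(Z)=\sum A_I^2$. Lemma 4.2 then gives $\lambda(F/\sqrt T)\le C/T^2+o(1)$. The same bound holds for the column $F'$ of the $Z_u$, because the $\xi_u$ are bounded. Finally, $\mathbb E\,\mathrm{tr}[\Theta\mathbb 1_{\Theta>T}]\le2T\lambda(F'/\sqrt T)$. ∎

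### 4.2 Reduction to resolvents

Call $M$ *tight* if $\limsup_NN^{-1}\mathbb E\#\{i:s_i>T\}\to0$ as $T\to\infty$. Tight matrices form a $*$-algebra containing those bounded in $\|\cdot\|_2$.

The sum $\sum_i\min(s_i,1)$ is the minimum of $\mathrm{rank}\,M'+\mathrm{Tr}|M''|$ over the decompositions $M=M'+M''$. So $\|\cdot\|_0$ is subadditive, it is at most $\|\cdot\|_2$ on $N\times N$ matrices, and for $T\ge1$,
$$\max(\|MU\|_0,\|UM\|_0)\le T\|U\|_0+N^{-1}\mathbb E\#\{i:s_i(M)>T\}.\tag{4.2}$$
If $M$ and $M'$ have inverses of bounded norm, then $\mathbb E|\mathrm{tr}(M^{-1}-M'^{-1})|\le C\|M-M'\|_0$.

For tight families, Definition 2.5 can be tested on the functions $f(t)=(z-t)^{-1}$. It follows that, among families bounded in $\|\cdot\|_2$, equivalence passes to limits in $\limsup_N\|\cdot\|_2$. It is also unaffected by errors tending to zero in $\|\cdot\|_0$.

A *pencil* is a matrix $H(\mathbf Y)=\sum_s(\beta_s\otimes Y^{(s)}+\beta_s^*\otimes Y^{(s)*})$, where the $\beta_s$ are fixed square matrices.

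**Lemma 4.4.** Let $\mathbf Y,\mathbf Y'$ be bounded in $\|\cdot\|_2$. Suppose that
$$\mathbb E\,\mathrm{tr}\,B(\Lambda-H(\mathbf Y))^{-1}-\mathbb E\,\mathrm{tr}\,B(\Lambda-H(\mathbf Y'))^{-1}\to0$$
for every pencil, every fixed $\eta>0$, and all deterministic $B,\Lambda$ with $\|B\|\le1$ and $\mathrm{Im}\,\Lambda\ge\eta$. Then $\mathbf Y\sim\mathbf Y'$.

*Proof.* We use the self-adjoint linearization of [And13, BMS17]. It states that every self-adjoint polynomial can be written $P=-vQ^{-1}v^*$, where the row $v$ and the matrix $Q=Q^*$ have affine entries and $Q^{-1}$ has polynomial entries.

For $\mathrm{Im}\,z>0$, the upper corner of
$$\begin{pmatrix}z&-v\\-v^*&i\eta-Q\end{pmatrix}^{-1}$$
is $(z-P_\eta)^{-1}$, with $P_\eta=v(i\eta-Q)^{-1}v^*$. Its norm is at most $1/\mathrm{Im}\,z$. The assumption applies to its trace, the deterministic terms being absorbed in $\Lambda$. Moreover,
$$P_\eta-P=i\eta\,(vQ^{-1})\,\big[Q(i\eta-Q)^{-1}\big]\,(Q^{-1}v^*).$$
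The middle factor is a contraction and the outer ones are tight. So $\limsup_N\|P_\eta-P\|_0\to0$ as $\eta\to0$, for both families. ∎

## 5. Proof of the main theorems

### 5.1 Replacement of the top degree

**Proposition 5.1.** Let $Z$ be a Hermitian pure chaos of degree $k$, and $X$ a Hermitian polynomial matrix of degree less than $k$. Fix $\eta>0$. Uniformly over deterministic $B,\Lambda$ with $\|B\|\le1$ and $\mathrm{Im}\,\Lambda\ge\eta$,
$$\mathbb E\,\mathrm{tr}\,B(\Lambda-X-Z)^{-1}-\mathbb E\,\mathrm{tr}\,B(\Lambda-X-Z^{\rm Gau})^{-1}\to0.$$

The proof occupies this subsection.

#### 5.1.1 Two truncations

At each site, truncate the variables at a large fixed level $T$, center them, and multiply by the inverse square root of their covariance. Each variable moves by $O(1/T)$ in $L^2$. Terms carried by different sets of sites remain orthogonal, and each set of sites carries at most $m^k$ monomials. So $X$ and $Z$ move by $O(1/T)$ in $\|\cdot\|_2$.

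Next let $\Pi$ be the spectral projection of $\sum A_I^2$ on $[0,T]$. Its corank is $O(N/T)$. Replacing $A_I$ by $\Pi A_I\Pi$ preserves purity, and changes both resolvents by matrices of rank $O(N/T)$.

Both operations change the two traces by $O(1/T)$. We may therefore assume the hypotheses of Lemma 4.3.

#### 5.1.2 Interpolation

For a function $f$ of $\xi$, let $f^I$ be obtained by setting to zero all variables in the sites that meet $I$. Put $\Delta_uf=f-f^{u}$ and $\Delta_J=\prod_{u\in J}\Delta_u$. For $\theta\in[0,\pi/2]$, set
$$H=X+\cos\theta\,Z+\sin\theta\,Z^{\rm Gau},\qquad R=(\Lambda-H)^{-1},\qquad\tilde R=RBR.$$
All estimates below are uniform in $\theta,B,\Lambda$. The matrices $R$ and $\tilde R$ have bounded norm, and are Lipschitz functions of $H$ for the Hilbert–Schmidt norm. By orthogonality of the monomials,
$$\sum_{J\ne\emptyset}\|\Delta_JH\|_2^2\le C.\tag{5.1}$$

Define
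$$\mathcal E(U,V)=\sum_I\mathbb E\,\mathrm{tr}[A_IUA_IV],\qquad\mathcal F(U,V)=\frac1k\sum_u\mathbb E\,\mathrm{tr}[Z_uU(\Delta_uH)V].$$
We have
$$\frac{d}{d\theta}\mathbb E\,\mathrm{tr}\,BR=\cos\theta\,\mathbb E\,\mathrm{tr}[Z^{\rm Gau}\tilde R]-\sin\theta\,\mathbb E\,\mathrm{tr}[Z\tilde R].$$
Gaussian integration by parts gives
$$\mathbb E\,\mathrm{tr}[Z^{\rm Gau}\tilde R]=\sin\theta\,\big(\mathcal E(R,\tilde R)+\mathcal E(\tilde R,R)\big).$$

For the other term, $kZ=\sum_uZ_u$, and $Z_u$ is centered given the other sites. Hence $k\,\mathbb E\,\mathrm{tr}[Z\tilde R]=\sum_u\mathbb E\,\mathrm{tr}[Z_u\Delta_u\tilde R]$. The resolvent identity gives
$$\Delta_u\tilde R=R^u(\Delta_uH)\tilde R+\tilde R^u(\Delta_uH)R.$$
For $W\in\{R,\tilde R\}$, Lemmas 4.3(2) and 4.1(3), together with (5.1), show that $\sum_u\|Z_u\Delta_uW\|_2^2\to0$. By Cauchy–Schwarz and (5.1) we may thus drop the superscripts $u$:
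$$\mathbb E\,\mathrm{tr}[Z\tilde R]=\mathcal F(R,\tilde R)+\mathcal F(\tilde R,R)+o(1).$$
It remains to prove that, for $U,V\in\{R,\tilde R\}$,
$$\mathcal F(U,V)=\cos\theta\,\mathcal E(U,V)+o(1).\tag{5.2}$$

#### 5.1.3 Smoothing

Since $X$ is only bounded in $\|\cdot\|_2$, we cannot estimate higher differences of $R$ directly. We regularize it first.

Fix $\varepsilon\in(0,1)$. Attach independent Bernoulli variables $\beta$ of mean $1-\varepsilon$ to the sites, and set $\bar W(\xi)=\mathbb E_\beta W(\beta\xi)$ for $W\in\{R,\tilde R\}$. Then
$$\|\bar W\|\le C,\qquad\|W-\bar W\|_2\le C\|H(\xi)-H(\beta\xi)\|_2\le C\sqrt\varepsilon.$$
Computing one site at a time, we find
$$\Delta_J\bar W=\varepsilon^{-|J|}\,\mathbb E_\beta\Big[W(\beta\xi)\prod_{u\in J}(\beta_u-1+\varepsilon)\Big].$$
The products attached to different sets of sites are orthogonal. So Bessel's inequality gives, for every value of $\xi$ and $\gamma$,
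$$\Big\|\sum_{|J|\le k}(\Delta_J\bar W)(\Delta_J\bar W)^*\Big\|+\Big\|\sum_{|J|\le k}(\Delta_J\bar W)^*(\Delta_J\bar W)\Big\|\le C_\varepsilon.\tag{5.3}$$

Let $D=W-\bar W$. By Lemma 4.3(3) with $T=\varepsilon^{-1/2}$,
$$\sum_u\big(\|Z_uD\|_2^2+\|DZ_u\|_2^2\big)=\mathbb E\,\mathrm{tr}[\Theta(DD^*+D^*D)]\le CT\varepsilon+C/T+o(1)\le C\sqrt\varepsilon+o(1).$$
In $\mathcal F$, both $U$ and $V$ are cyclically adjacent to $Z_u$. Replacing $(U,V)$ by $(\bar U,\bar V)$ therefore changes $\mathcal F$ by at most $C\varepsilon^{1/4}+o(1)$. It changes $\mathcal E$ by at most $C\sqrt\varepsilon$, since $\|\sum A_I^2\|\le C$. So it suffices to prove (5.2) for $(\bar U,\bar V)$, with $\varepsilon$ fixed.

#### 5.1.4 Distribution of the differences

For $u'\in I$ we have $\mathbb E[\xi_If^{u'}]=0$. Hence
$$k\,\mathcal F(\bar U,\bar V)=\sum_I\sum_{u\in I}\mathbb E\,\xi_I\,\mathrm{tr}\big[A_I\,\Delta_{I\setminus u}\big(\bar U(\Delta_uH)\bar V\big)\big].$$
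Each map $1-\Delta_{u'}$ is multiplicative. This gives the Leibniz rule
$$\Delta_{I\setminus u}\big(\bar U(\Delta_uH)\bar V\big)=\sum_{I_1\cup I_2\cup I_3=I\setminus u}(-1)^{|I_1|+|I_2|+|I_3|-k+1}\,(\Delta_{I_1}\bar U)(\Delta_{I_2\cup u}H)(\Delta_{I_3}\bar V),$$
in which the three sets may overlap. We distinguish three kinds of terms.

*Terms with $I_1\ne\emptyset$.* Set $O=I_1\cap(I_2\cup I_3)$, $K=I_1\setminus O$ and $J=I\setminus I_1$. Fix $o=|O|$, $a=|J|$ and $b=|K|$. Since $u\in J$, we have $0<a<k$. The corresponding terms add up to
$$\sum_{O,J}\mathbb E\,\mathrm{tr}\Big[\Big(\sum_KA_{O\sqcup J\sqcup K}\,\xi_K\Delta_{O\sqcup K}\bar U\Big)\,T_{O,J}\Big],\tag{5.4}$$
where
$$T_{O,J}=\xi_{O\sqcup J}\sum_{u\in J}\ \sum_{I_2\cup I_3=(O\sqcup J)\setminus u}\pm(\Delta_{I_2\cup u}H)(\Delta_{I_3}\bar V).$$
The signs depend only on cardinalities, so $T_{O,J}$ does not depend on $K$. By (5.1) and (5.3),
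$$\sum_{O,J}\|T_{O,J}\|_2^2\le C\sum_{J'\ne\emptyset}\ \sum_{|J''|\le k}\|(\Delta_{J'}H)(\Delta_{J''}\bar V)\|_2^2\le C_\varepsilon.$$
The inner sums in (5.4) are the blocks of $\mathcal M_{o,a,b}\,\mathcal U$, where $\mathcal U$ is the direct sum over $O$ of the columns $(\xi_K\Delta_{O\sqcup K}\bar U)_K$. By (5.3), both $\|\mathcal U\|$ and $\|\mathcal U\|_2$ are at most $C_\varepsilon$. Lemmas 4.3(1) and 4.1(3) give $\|\mathcal M_{o,a,b}\,\mathcal U\|_2\to0$. So (5.4) tends to zero by Cauchy–Schwarz.

*Terms with $I_1=\emptyset\ne I_3$.* Move $\Delta_{I_3}\bar V$ cyclically to the left of $A_I$ and take adjoints. The same argument applies.

*Terms with $I_1=I_3=\emptyset$.* Write $I'\equiv I$ when $I'$ and $I$ meet the same sites. Since $X$ has degree less than $k$, we have $\Delta_IH=\cos\theta\sum_{I'\equiv I}\xi_{I'}A_{I'}$. Consequently,
$$\mathcal F(\bar U,\bar V)=\cos\theta\sum_{I'\equiv I}\mathbb E\,\xi_I\xi_{I'}\,\mathrm{tr}[A_I\bar UA_{I'}\bar V]+o(1).\tag{5.5}$$
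Now $\bar W-\bar W^I=\sum_{\emptyset\ne O\subset I}\pm\Delta_O\bar W$. Applying Lemma 4.1(3) to $\mathcal M_{o,k-o,0}$ and $\bigoplus_O\Delta_O\bar W$ gives
$$\sum_I\|A_I(\bar W-\bar W^I)\|_2^2\to0.\tag{5.6}$$
So in (5.5) we may replace $\bar U,\bar V$ by $\bar U^I,\bar V^I$. These are independent of the sites of $I$, and $\mathbb E\xi_I\xi_{I'}=\mathbb 1_{I=I'}$. Using (5.6) once more to restore $\bar U,\bar V$, we obtain $\cos\theta\,\mathcal E(\bar U,\bar V)+o(1)$. This proves (5.2) and the proposition. ∎

### 5.2 Extraction of products

**Lemma 5.2.** Let $Z$ be homogeneous of degree $k$, with $\|Z\|_2\le C_0$ and $\lambda(M_a(Z))\ge\delta>0$ for some $0<a<k$. There are homogeneous matrices $U_1,\dots,U_r$ of degree $a$ and $V_1,\dots,V_r$ of degree $k-a$ such that $D=\sum_tU_tV_t$ is homogeneous of degree $k$ and
$$\mathbb E\,\mathrm{tr}[Z^*D]=\|D\|_2^2\ge16^{-k}\delta/2.$$
The number $r$ and the norms $\|U_t\|_2,\|V_t\|_2$ are bounded in terms of $k,\delta,C_0$.

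*Proof.* Split the sites into two classes by fair coins. Let $M$ retain the blocks $(J,K)$ of $M_a(Z)$ with $J$ in the first class and $K$ in the second. Its average is $2^{-k}M_a(Z)$. By convexity, some splitting has $\lambda(M)\ge16^{-k}\delta$, and we fix it.

The set $J\cup K$ now determines $(J,K)$, so $\|M\|_2\le C_0$. Define $\varepsilon$ by $\varepsilon^2C_0^2=16^{-k}\delta/2$. The singular values of $M$ then satisfy
$$\frac1N\sum_{s_i>\varepsilon}s_i^2\ge16^{-k}\delta/2,\qquad n:=\#\{i:s_i>\varepsilon\}\le C_0^2N/\varepsilon^2.$$
Let the columns of $\mathbf u$ be the $n$ corresponding left singular vectors, and set $\mathbf v=\mathbf u^*M$. Denote their blocks by $\mathbf u_J$ and $\mathbf v_K$, and put
$$U=\sum_J\xi_J\mathbf u_J,\qquad V=\sum_K\xi_K\mathbf v_K.$$
These matrices have sizes $N\times n$ and $n\times N$, with $\|U\|_2^2=n/N$ and $\|V\|_2\le C_0$.

They depend on disjoint sets of sites. So $D=UV$ is homogeneous of degree $k$, and its coefficients are the blocks of $\mathbf u\mathbf u^*M$. Both $\mathbb E\,\mathrm{tr}[Z^*D]$ and $\|D\|_2^2$ therefore equal $N^{-1}\sum_{s_i>\varepsilon}s_i^2$. It remains to cut $U$ and $V$ into $\lceil n/N\rceil$ square blocks, padding with zeros. ∎

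### 5.3 Conclusion

*Proof of Theorem 3.2(1).* By Lemma 4.1, pure chaoses of a given degree are stable under sums, adjoints, and tensor products with fixed matrices. So the components of degree greater than $\ell$ of a pencil in $(\mathbf X,\mathbf Z)$ are pure.

Replace them one at a time by Proposition 5.1, starting from the highest degree. The Gaussian terms already introduced are independent of everything else. We condition on them and absorb them in $\Lambda$, which the uniformity allows. Lemma 4.4 concludes. ∎

*Proof of Theorem 3.2(2).* Suppose that $Z$ is not pure. Along a subsequence, Lemma 5.2 gives $D=\sum U_tV_t$ with $\|D\|_2\le\|Z\|_2$ and $\mathbb E\,\mathrm{tr}[Z^*D]\ge c>0$. Take $U_t=V_t=0$ for the other values of $N$. By independence, $\mathbb E\,\mathrm{tr}[(Z^{\rm Gau})^*D]=0$. This contradicts the equivalence, provided that the mean spectral measures of $Z^*D+D^*Z$ and of its Gaussian counterpart are asymptotically uniformly integrable.

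To check this, fix $\delta>0$ and write $Z=Z'+Z''$ with $\|Z'\|\le T$ and $\limsup\|Z''\|_2\le\delta$. Expand both terms in a real orthonormal family containing the $\xi_I$, and replace its members by independent standard Gaussian variables. This gives $Z^{\rm Gau}=G'+G''$, with $\|G''\|_2=\|Z''\|_2$ and, by (4.1), $\|G'\|_4\le CT$.

By Hölder's inequality, each of the two self-adjoint matrices is the sum of a term bounded in $\|\cdot\|_{4/3}$ and a term of size $O(\delta)$ in $\|\cdot\|_1$. This gives the uniform integrability. ∎

*Proof of Theorem 3.1.* Fix a nonprincipal ultrafilter $\omega$ containing the given subsequence. Call *generators* the linear matrices, and the homogeneous matrices that satisfy Definition 2.3 with limits taken along $\omega$. Let $\mathcal A$ be the set of tight matrices that fixed polynomials in generators approximate arbitrarily well for $\lim_\omega\|\cdot\|_0$.

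The set $\mathcal A$ is a closed subspace of the tight matrices. It is also an algebra. Indeed, in
$$YY'-PP'=(Y-P)Y'+P(Y'-P')$$
we choose $P$ first and $P'$ afterwards, and use (4.2).

We show by induction on $k$ that $\mathcal A$ contains all homogeneous matrices of degree $k$. This is clear for $k\le1$. For $k\ge2$, endow these sequences of matrices with the inner product $\lim_\omega\mathbb E\,\mathrm{tr}[Z^*Z']$. Modulo null sequences they form an ultraproduct of Hilbert spaces, hence a Hilbert space.

Let $\mathcal D$ be the subspace of those that are finite sums of products of two homogeneous matrices of lower degree. By induction $\mathcal D\subset\mathcal A$, and so $\overline{\mathcal D}\subset\mathcal A$. By Lemma 5.2, an element of $\mathcal D^\perp$ satisfies $\lim_\omega\lambda(M_a)=0$ for $0<a<k$, so it is a generator. Since the whole space is $\overline{\mathcal D}\oplus\mathcal D^\perp$, the induction is complete.

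Now choose approximations of the $Y^{(s)}$ for $\varepsilon=1,\frac12,\frac13,\dots$ The errors and the quantities $\lambda(M_a)$ of the generators used form countably many numerical sequences. Extract a subsequence along which each converges to its $\omega$-limit. Along it, the nonlinear generators are pure chaoses, and Theorem 3.2(1) applies with $\ell=1$. ∎

## 6. Construction of the equivalent for entry-wise functions

### 6.1 Proof of Theorem 3.3

**Truncation of the series.** By Arzelà–Ascoli, the functions allowed in Hypothesis 2.4 form a compact set for the norm $\sup_t|h(t)|(1+|t|)^{-C-1}$. The moments of $S_\alpha$ are uniformly bounded, and $S_\alpha$ tends to a standard Gaussian variable as $\max_d|v_\alpha(d)|\to0$. Hence
$$\limsup_N\Big\|Y-\sum_{k\le K}Y_k\Big\|_2^2\le\sup_h\sum_{k>K}c_k(h)^2\xrightarrow[K\to\infty]{}0.$$
The same bound holds for $\sum_{k>K}G_k$. By Section 4.2, it suffices to treat finitely many degrees.

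**Homogeneous approximation.** As in the decomposition of [DM24], we isolate the terms with distinct indices:
$$\tilde Y_k(\alpha)=\sqrt{k!/N}\;c_k(\alpha)\sum_{|I|=k}\prod_{d\in I}v_\alpha(d)x_d.$$
By Newton's identities, the last sum is a fixed polynomial in the power sums $p_r=\sum_d(v_\alpha(d)x_d)^r$. We have $p_1=S_\alpha$. As $\max_d|v_\alpha(d)|\to0$, we have $p_2\to1$ and $p_r\to0$ for $r\ge3$, in every $L^p$. At these values the polynomial is the coefficient of $t^k$ in $e^{tp_1-t^2/2}$, namely $g_k(S_\alpha)/\sqrt{k!}$. Thus $\|Y_k-\tilde Y_k\|_2\to0$.

The coordinates of $v_\alpha^{\otimes k}$ with a repeated index have total square norm at most $\binom k2\max_dv_\alpha(d)^2$. Realize $\Gamma_k(\alpha)$ as the inner product of $v_\alpha^{\otimes k}$ with a standard Gaussian tensor. Deleting those coordinates turns $G_k$ into a copy of $\tilde Y_k^{\rm Gau}$, so $\|G_k-\tilde Y_k^{\rm Gau}\|_2\to0$.

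**The flattenings.** For $a+b=k$, consider the matrix indexed by ordered tuples
$$\widehat M\big((i,\mathbf d),(j,\mathbf e)\big)=N^{-1/2}c_k(ij)\,v_{ij}^{\otimes a}(\mathbf d)\,v_{ij}^{\otimes b}(\mathbf e).$$
Deleting repeated indices changes it by $o(1)$ in $\|\cdot\|_2$. What remains is $M_a(\tilde Y_k)/\sqrt{k!}$, with rows repeated $a!$ times and columns repeated $b!$ times. So $\lambda(M_a(\tilde Y_k))\to0$ if and only if $\lambda(\widehat M)\to0$.

Now $\widehat M=N^{-1/2}U^t\,\mathrm{diag}(c_k)\,V$, where the rows of index $(i,j)$ of $U$ and $V$ are $e_i\otimes v_{ij}^{\otimes a}$ and $e_j\otimes v_{ij}^{\otimes b}$. We have $UU^t=\mathcal R_a$ and $VV^t=\mathcal C_b$. By polar decomposition, $\widehat M$ and $F_{a,b}$ have the same nonzero singular values. Parts (1) and (3) now follow from Theorem 3.2.

For part (2), $\|F_{a,b}\|_2^2=N^{-2}\sum_\alpha c_k(\alpha)^2\le C$. Therefore
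$$\lambda(F_{a,b})\le\|F_{a,b}\|^2\,\|F_{a,b}\|_2^2\le C\,\|\mathcal R_a\|\,\|\mathcal C_b\|/N.$$
Entry-wise multiplication by a correlation matrix does not increase the operator norm. So $\|\mathcal R_a\|$ and $\|\mathcal C_b\|$ are nonincreasing in $a$ and $b$, and the case $a+b=\ell+1$ controls all the others. ∎

### 6.2 Comparison of two noises

**Lemma 6.1.** Let $G,G'$ be real centered Gaussian matrices independent of a family $\mathbf X$, all bounded in $\|\cdot\|_2$. Let $\delta_{ij,i'j'}/N$ be the difference of their covariances. Suppose that, uniformly over contractions $U,V$,
$$\sum\delta_{ij,i'j'}U_{ji'}V_{j'i}=o(N^2),\qquad\sum\delta_{ij,i'j'}U_{jj'}V_{i'i}=o(N^2).\tag{6.1}$$
Then $(\mathbf X,G)\sim(\mathbf X,G')$.

*Proof.* Take $G,G'$ independent and interpolate along $\sqrt t\,G+\sqrt{1-t}\,G'$ in Lemma 4.4. By Gaussian integration by parts, the derivative is $N^{-2}$ times a bounded combination of expectations of the sums (6.1). In these, $U$ and $V$ are blocks of $R$ or $RBR$, or transposes of such blocks. ∎

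### 6.3 Proof of Corollary 3.6

We write $\tilde O(\cdot)$ for bounds up to a fixed power of $\log N$.

**The conditional equivalent.** Set $z=\mathsf HD_1X$ and $X'=\mathsf HD_2z$. By Hoeffding's inequality, with probability tending to one, all entries of $z$ and $X'$ are $\tilde O(N^{-1/2})$. Given such $D_1,D_2$, the matrix $S=\sqrt N\,\mathsf HD_3X'$ satisfies Hypothesis 2.4, with
$$\|\mathcal R_1\|=\|X\|^2,\qquad\|\mathcal C_1\|=N\max_{d,j}(X'_{dj})^2=\tilde O(1).$$
So (3.1) holds along every sequence of such realizations, hence uniformly over them. Its constant term has rank one and can be dropped. It remains to identify the noise.

Let $\epsilon_d$ be the signs of $D_2$. Then $\rho_{ij,i'j'}=\rho_{i+i'}(j,j')$, where
$$\rho_t(j,j')=\sum_d\epsilon_d\epsilon_{d+t}\,z_{dj}z_{d+t,j'},\qquad\rho_0=X^tX.$$
From now on $z$ is fixed and expectations are over $D_2$. For $t\ne0$, this is a sum over the pairs $\{d,d+t\}$ of independent signs, with coefficients $\tilde O(1/N)$. So $\rho_t(j,j')=\tilde O(N^{-1/2})$ in every $L^p$, and also uniformly in $t\ne0,j,j'$ with probability tending to one.

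For $t\ne0$ write $\rho_t(j,j')^2=(\mu_t+\nu_t+\zeta_t)(j,j')$, where $\zeta_t$ is centered and
$$\mu_t(j,j')=\sum_dz_{dj}^2z_{d+t,j'}^2,\qquad\nu_t(j,j')=\sum_dz_{dj}z_{dj'}z_{d+t,j}z_{d+t,j'}.$$
These two formulas also make sense for $t=0$. The array $\mu_{i+i'}(j,j')=\sum_dz_{d+i,j}^2z_{d+i',j'}^2$ is the covariance of a Gaussian matrix $\Gamma'$ with $\|\Gamma'/\sqrt N\|_2\to0$.

It is therefore enough to compare $\sum_{k\ge2}G_k$ with $N^{-1/2}(\Gamma\Sigma^{1/2}+c_2\Gamma')$, with $\Gamma'$ independent of the rest. In Lemma 6.1 we then have $\delta_{ij,i'j'}=\delta_{i+i'}(j,j')$. All these entries are $\tilde O(1/N)$, and entry-wise
$$\delta_t=c_2^2(\nu_t+\zeta_t)+\tilde O(N^{-3/2}),\qquad t\ne0.$$

**The first sum in (6.1).** Write $\delta_{i+i'}=\sum_b\mathsf H_{ib}\mathsf H_{i'b}\hat\delta_b$, with $\hat\delta_b=\sum_t(-1)^{b\cdot t}\delta_t$. The columns of $U\mathsf H$ and $V\mathsf H$ have norm at most one. So the sum is bounded by
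$$\sum_b\|\hat\delta_b\|_{\rm HS}\le N\Big(\sum_t\|\delta_t\|_{\rm HS}^2\Big)^{1/2}=\tilde O(N^{3/2}).$$

**The second sum in (6.1).** Let $[\delta]$ be the $N\times N^2$ matrix with entries $\delta_t(p)$, where $p=(j,j')$. Since $\sum_t|\sum_iV_{i+t,i}|^2\le N^2$, the sum is at most $N^{3/2}\|[\delta]\|$. We must show that $\|[\delta]\|=o(\sqrt N)$. The row $t=0$ and the terms $\tilde O(N^{-3/2})$ contribute $\tilde O(1)$.

For $\nu$, set $K_b=z^t\,\mathrm{diag}\big((-1)^{b\cdot d}\big)_d\,z$, where $z^t$ is the transpose. Then $[\nu]=N^{-1/2}\,\mathsf H\,[K_b(p)^2]_{b,p}$. The last matrix has row sums $\|K_b\|_{\rm HS}^2=O(N)$ and column sums $N\sum_dz_{dj}^2z_{dj'}^2=\tilde O(1)$. Schur's test gives $\|[\nu]\|=\tilde O(1)$.

For $\zeta$, we use
$$\mathbb E\|[\zeta]\|^4\le\sum_{s,t\ne0}\sum_{p,q}\mathbb E\big[\zeta_s(p)\zeta_s(q)\zeta_t(p)\zeta_t(q)\big].\tag{6.2}$$
The terms $s=t$ contribute $\tilde O(N)$.

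Let $s\ne t$. On each coset of $\{0,s,t,s+t\}$, the sums $\rho_s$ and $\rho_t$ involve two signs each, and any three of these four signs are independent. Replace them, coset by coset, by four independent signs. The summand of (6.2) is $N^{-4}$ times a polynomial of degree eight, with coefficients $\tilde O(1)$, in four variables $\sqrt N\rho$. Each coset contributes $\tilde O(N^{-1/2})$ to these variables, and the moments match up to order three. By Taylor's formula the total error is $N^{-4}\cdot N\cdot\tilde O(N^{-2})$.

After the replacement, $\rho_s$ and $\rho_t$ are independent with unchanged laws. So the summand equals
$$C_s(p,q)C_t(p,q)+\tilde O(N^{-5}),$$
where
$$C_s(p,q)=\mathbb E[\zeta_s(p)\zeta_s(q)]=2\big(\mathbb E[\rho_s(p)\rho_s(q)]\big)^2+\tilde O(N^{-3}).$$
The matrix $\mathbb E[\rho_s(p)\rho_s]$ has the form $z^tEz$, where $E$ has at most $N$ nonzero entries, each $\tilde O(1/N)$. Since $\|z\|=O(1)$, it follows that $\sum_q|C_s(p,q)|=\tilde O(1/N)$. Also $C_t(p,q)=\tilde O(N^{-2})$. Hence (6.2) is $\tilde O(N)$, and $\|[\zeta]\|\le N^{1/3}$ with probability tending to one.

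Lemma 6.1 now applies, and averaging over $D_1,D_2$ proves the equivalence.

**Two blocks.** Take $W=\mathsf HD_2\mathsf HD_1$, $X=I$ and $h=g_3$. Given $D_1$,
$$\rho_{ij,i'j'}=D_1(j,j)\,D_1(j',j')\,\mathbb 1_{i+j=i'+j'}.$$
So $\mathcal R_1=\mathcal C_1=I$, and (3.1) applies with $\Gamma_3=(\gamma_{i+j})_{i,j}\,D_1$ for a standard Gaussian vector $\gamma$. The singular values of $\Gamma_3/\sqrt N$ are the $|(\mathsf H\gamma)_b|$. Their limiting law is half-normal, whereas that of $\Gamma/\sqrt N$ is the quarter-circle law. ∎

## References

- [And13] G. W. Anderson, Convergence of the largest singular value of a polynomial in independent Wigner matrices, *Ann. Probab.* 41 (2013).
- [BDM26] M. Banna, I.-M. Dabo, F. Merlevède, Spectral universality for matrices with non-linear correlated entries, arXiv:2609.39793.
- [BLNvH24] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, arXiv:2412.18468.
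- [BM83] P. Breuer, P. Major, Central limit theorems for non-linear functionals of Gaussian fields, *J. Multivariate Anal.* 13 (1983).
- [BMP15] M. Banna, F. Merlevède, M. Peligrad, On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries, *Stochastic Process. Appl.* 125 (2015).
- [BMS17] S. Belinschi, T. Mai, R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, *J. Reine Angew. Math.* 732 (2017).
- [BP21] L. Benigni, S. Péché, Eigenvalue distribution of some nonlinear models of random matrices, *Electron. J. Probab.* 26 (2021).
- [BP22] L. Benigni, S. Péché, Largest eigenvalues of the conjugate kernel of single-layered neural networks, arXiv:2201.04753.
- [Dao22] T. Dao et al., Monarch: expressive structured matrices for efficient and accurate training, ICML 2022.
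- [dJ90] P. de Jong, A central limit theorem for generalized multilinear forms, *J. Multivariate Anal.* 34 (1990).
- [DM24] I. Dabo, C. Male, A traffic approach for profiled Pennington-Worah matrices, arXiv:2409.13433.
- [DS14] A. De, R. Servedio, Efficient deterministic approximate counting for low-degree polynomial threshold functions, STOC 2014.
- [FMPW26] Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for non-separable sample covariance matrices, arXiv:2602.17960.
- [HMP24] R. Herry, D. Malicet, G. Poly, Limit distributions for polynomials with independent and identically distributed entries, preprint (2024).
- [HP93] U. Haagerup, G. Pisier, Bounded linear operators between C\*-algebras, *Duke Math. J.* 71 (1993).
- [Jon26] C. Jones, Regularity lemma for Gaussian polynomials, arXiv:2610.16180.
- [Kan17] D. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, *Ann. Probab.* 45 (2017).
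- [LLC18] C. Louart, Z. Liao, R. Couillet, A random matrix approach to neural networks, *Ann. Appl. Probab.* 28 (2018).
- [NP05] D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, *Ann. Probab.* 33 (2005).
- [Péc19] S. Péché, A note on the Pennington-Worah distribution, *Electron. Commun. Probab.* 24 (2019).
- [PW17] J. Pennington, P. Worah, Nonlinear random matrix theory for deep learning, NeurIPS 2017.
- [SW24] R. Speicher, A. Wendel, Entrywise application of non-linear functions on orthogonally invariant matrices, arXiv:2412.06943.
- [SX26] M. Sun, Z. Xu, Hadamard transforms for dimension reduction, arXiv:2610.25762.
- [Yu16] F. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice, S. Kumar, Orthogonal random features, NeurIPS 2016.
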